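# A Classification of the Polynomial Costs of Adaptation in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which trade-offs between regret exponents can occur when one algorithm must serve several classes of environments. The setting covers stochastic and adversarial decision problems in which the player observes her reward. For exponents at least $1/2$, the achievable rates are always cut out by capped copies of a single inequality, the one known for Hölder $\mathcal X$-armed bandits. Conversely, every countable system of such inequalities describes some Bernoulli bandit problem. Below $1/2$, every nonempty closed increasing set of rates occurs. The main tool is a master algorithm that matches the *median* of the regrets of its base algorithms, up to an additive $\sqrt T$ and factors logarithmic in $T$. It shows that regret guarantees above $\sqrt T$ which are compatible two at a time are compatible all together.

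## 1 Introduction

A bandit algorithm is usually tuned to one class of environments, and serving several classes at once can be expensive. The model case is the stochastic $\mathcal X$-armed bandit on $[0,1]$. Suppose that one algorithm has regret of order $T^{\theta(\alpha)}$ on $\alpha$-Hölder mean-payoff functions, for every $\alpha$. Then, for all $\alpha\le\gamma$,

$$\theta(\alpha)\ \ge\ \max\Big(\frac1{1+\kappa},\ 1-\kappa\,\theta(\gamma)\Big),\qquad\text{where }\kappa=\frac{\alpha}{\alpha+1}. \tag{1}$$

The first term is the minimax exponent of Kleinberg [12]. The second comes from the lower bound of Locatelli and Carpentier [18]. Hadiji [10] proved that there is no other obstruction: every nonincreasing $\theta$ that satisfies (1) is achieved.

Inequality (1) is special in two ways. It involves only two classes, and the trade-off between them is a line through the point $(0,1)$. In another problem, three classes might be compatible in pairs but not together, and the frontier between two classes might be any decreasing curve. This raises the question:

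*Which costs of adaptation can a bandit problem have?*

**A single inequality.** We show that for exponents at least $1/2$, inequality (1) is the general case. Take any countable family of classes, nested or not, stochastic or adversarial. Its achievable rates are exactly the solutions of a system of inequalities of the form (1), each with its right-hand side capped at a constant. Every such system occurs.

The least expected step is that only pairs of classes matter. It rests on the following fact. Suppose that three arbitrary algorithms have regret at most $r_1,r_2,r_3$ with high probability on the environment at hand. Without knowing these numbers, our master algorithm has regret of order

$$\log T\,\Big(\operatorname{median}(r_1,r_2,r_3)+\sqrt{T\log T}\Big). \tag{2}$$

By (1), no algorithm can do the same with the minimum in place of the median.

### 1.1 Related work

**Frontiers of particular problems.** Lattimore [14] described the achievable arm-by-arm regrets in finite-armed bandits. Besides Hölder bandits [10, 18], optimal trade-offs are known for contextual bandits with continuous actions [13, 21], linear bandits [22], nested policy classes [19] and causal bandits [17]. Each of these works treats one family of classes. Our results apply to all families at once.

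**Combining algorithms.** Agarwal et al. [2] introduced corralling, which was developed further in [8, 19, 20]. Regret balancing [1] is an alternative in stochastic problems. These methods compete with the best base algorithm, so they need a target regret as input and lose a polynomial factor when the target is wrong. We compete with the median and avoid this loss. Arora et al. [3] use a median over independent copies of *one* stochastic algorithm to boost its confidence; Proposition 1 below follows their idea.

Proposition 2 is an extension of the corralling bound, and the ingredients of its proof are known. They are the negative regret term of [2, 8], its use for high-probability bounds by Lee et al. [15], and subsampling at dyadic rates, as in Jin et al. [11].

**Other settings.** In statistical estimation, Lepski's method [16] compares estimators in pairs. Cai and Low [6] express the cost of adaptation for linear functionals through a modulus of continuity between two classes. There, all estimators can be computed on the same data, whereas running a bandit algorithm costs regret. The link between majority operations and pairwise consistency is classical in algebra [5].

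### 1.2 Contributions and outline

Section 2 states the classification of achievable rates above $\sqrt T$ (Theorem 1) and below $\sqrt T$ (Theorem 2). Section 3 presents the master algorithm and its finite-time bound (Theorem 3). It then derives the pairwise principle (Corollary 2) and the direct half of Theorem 1. Section 4 proves Theorem 3. The appendices contain the remaining proofs, including the converse constructions.

## 2 Setup and classification of the rates

### 2.1 Notation and known results

Let $\mathcal X$ and $\mathcal O$ be standard Borel spaces of actions and observations. Each observation contains a reward in $[0,1]$. A *law* $\nu$ is a probability kernel from $\mathcal X$ to $\mathcal O$, and $f_\nu(x)$ is the mean reward of action $x$.

At round $t$, an adversary who knows the past picks a law $\nu_t$ and a benchmark $b_t\in[0,1]$. Neither is shown to the player. The player then tosses fresh coins, picks $X_t$, and receives an observation drawn from $\nu_t(X_t)$, with reward $Y_t$. The adversary may randomize, and may end the game before the horizon $T$. Writing $f_t=f_{\nu_t}$, the regret is

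$$\operatorname{Reg}_T=\max_{0\le t\le T}\ \sum_{s\le t}\big(b_s-f_s(X_s)\big). \tag{3}$$

We let the adversary see the player's past coins. This is no restriction, since any algorithm can be rewritten to draw each action afresh from its conditional distribution given the past actions and observations.

A *scenario* is a set $S$ of finite sequences of pairs $(\nu,b)$ that is closed under deleting terms. A *run in $S$* is a game in which the adversary's sequence stays in $S$. A *class* is any set of scenarios. There are two main examples.

- A *stochastic scenario* consists of the constant sequences with term $(\nu,\sup f_\nu)$, for one law $\nu$. The expectation of (3) is then the usual pseudo-regret. Taking policies as actions covers contextual bandits with i.i.d. contexts and episodic reinforcement learning.
- Given a set of laws and an action $x$, the sequences $(\nu_t,f_{\nu_t}(x))_t$ with each $\nu_t$ in this set form a scenario. Letting $x$ vary gives the class of an adversarial bandit problem.

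An event holds *with overwhelming probability* (w.o.p.) on a class $\mathcal F$ if, for every $k$, its complement has probability $O(T^{-k})$ uniformly over all runs in scenarios of $\mathcal F$. Throughout, $(\mathcal F_i)_{i\in I}$ is a finite or countable family of classes.

**Definition 1.** An algorithm $A=(A_T)_{T\ge1}$ *achieves the rates* $\theta=(\theta_i)_{i\in I}$ if, for every $i$ and every $\eta>0$, it satisfies $\operatorname{Reg}_T\le T^{\theta_i+\eta}$ w.o.p. on $\mathcal F_i$.

The next two facts are proved in Appendix A. The second says that, in stochastic problems, Definition 1 agrees with the definition of [10].

**Lemma 1.** If $(\theta_i+\eta)_{i\in J}$ is achievable on $(\mathcal F_i)_{i\in J}$ for every finite $J\subset I$ and every $\eta>0$, then $\theta$ is achievable.

**Proposition 1.** Suppose that all scenarios are stochastic, and let $\theta\in[1/2,1]^I$. Then $\theta$ is achievable if and only if some anytime algorithm has expected regret $O(T^{\theta_i+\eta})$ uniformly on $\mathcal F_i$, for all $i$ and all $\eta>0$.

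**Standard tools.** Consider exponential weights with learning rate $\beta$, on at most $q$ experts with gains in $[0,C]$. Its regret at every time up to $T$ is at most $(\ln q)/\beta+\beta TC^2/8$ [7, Theorem 2.2].

Consider next a martingale started at $0$, with at most $T$ increments bounded by $C$ in absolute value. Its maximum exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2TC^2))$ (Azuma's inequality). If each increment has conditional variance at most $V$, this probability is also at most $\exp(-\lambda^2/(2TV+2C\lambda/3))$ (Freedman's inequality [9]).

### 2.2 Above $\sqrt T$: only one kind of lower bound

**Definition 2.** Let $i,j\in I$, possibly equal, and let $\kappa\in[0,1]$ and $c\in[1/2,1]$. The *capped Hölder inequality* $(i,j,\kappa,c)$ is

$$\theta_j\ \ge\ \min\Big\{c,\ \max\Big(\frac1{1+\kappa},\ 1-\kappa\,\theta_i\Big)\Big\}. \tag{4}$$

For $c=1$ this is (1). Since $\theta_j<1/(1+\kappa)$ means $\theta_j<1-\kappa\theta_j$, inequality (4) fails exactly when

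$$\theta_j<c\quad\text{and}\quad 1-\theta_j>\kappa\min(\theta_i,\theta_j). \tag{5}$$

**Theorem 1 (Classification).**

1. For every family $(\mathcal F_i)_{i\in I}$, the achievable rates in $[1/2,1]^I$ are exactly the solutions of a countable system of capped Hölder inequalities.
2. Conversely, for every such system there are classes of stochastic Bernoulli bandits on $\mathcal X=[0,1]$ whose achievable rates in $[1/2,1]^I$ are exactly its solutions.

In this range of exponents, adversaries, contexts and episodic dynamics therefore create no trade-off that Bernoulli bandits do not already have. The theorem also shows that the Hölder problem is the most expensive one with its minimax exponents.

**Corollary 1.** Let $m_j$ be the smallest rate in $[1/2,1]$ that is achievable on $\mathcal F_j$ alone. For every $m\in[1/2,1]$, the rates $\theta_j=\max\{m,\,1-m(1-m_j)/m_j\}$ are achievable.

*Proof.* The minimum $m_j$ exists by Lemma 1. Take an inequality $(i,j,\kappa,c)$ of the system. The vector equal to $m_j$ at $j$ and to $1$ elsewhere is achievable, so $m_j\ge c$ or $m_j\ge1/(1+\kappa)$. We have $\theta_j\ge m_j$, which settles the first case. In the second case $\kappa\ge(1-m_j)/m_j$, so we also have $1-\kappa\theta_i\le1-\kappa m\le\theta_j$. ∎

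For $m_j=(\alpha+1)/(2\alpha+1)$, these are the admissible rates of [10]. They are also the rates that corralling gives for stable base algorithms. Theorem 1 describes all the ways in which a problem can be cheaper than this.

### 2.3 What happens below $\sqrt T$?

Call a subset of a cube *increasing* if it contains every point of the cube that is coordinatewise larger than one of its points. The set of achievable rates is increasing, and by Lemma 1 it is closed in the product topology. Below $1/2$, nothing more can be said.

**Theorem 2.** Let $U\subset[0,1/2]^I$ be nonempty, closed and increasing. There are classes of stochastic Bernoulli bandits on $[0,1]$ whose achievable rates in $[0,1/2]^I$ are exactly the points of $U$.

Below $\sqrt T$, an obstruction can thus have any shape and involve any number of classes. In particular, the threshold $1/2$ in Theorem 1 cannot be lowered. Theorem 2 and the second part of Theorem 1 are proved in Appendix C.

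## 3 A median algorithm and its consequences

### 3.1 Training and consulting copies as a building block

A master algorithm keeps copies of its base algorithms, each with its own history. It can use a copy in two ways.

- To *train* the copy, it plays the action that the copy outputs, and adds the round to the copy's history.
- To *consult* the copy, it plays the action that the copy outputs, and leaves the history unchanged.

Fresh coins are used in both cases. The *regret of a copy* is (3) computed over the rounds in which it is trained.

**Lemma 2.** Suppose that the master decides whether to train a copy before tossing that copy's coins. In any run in a scenario $S$, the rounds in which a copy of $A$ is trained form a run of $A$ in $S$.

*Proof.* The corresponding pairs $(\nu_t,b_t)$ form a subsequence, which belongs to $S$. An adversary for the copy can generate them by simulating the original adversary, the master and the other copies. It knows the copy's history, so it can also simulate the consultations. ∎

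### 3.2 Restart a quorum, Follow its leader, Mark a laggard: the ReFoM algorithm

A *quorum system* is a nonempty family $\mathcal Q$ of nonempty subsets of $\{1,\dots,N\}$, any two of which intersect. The main example is the family of all subsets of size $\lfloor N/2\rfloor+1$. We want small regret as soon as all the algorithms in one unknown quorum $Q^\star$ have small regret.

The master runs one quorum at a time. This quorum meets $Q^\star$, so its leader is good, and the master follows the leader most of the time. It also trains every member at a small rate. When a member falls behind by a threshold $\tau$, it is marked, and the master restarts with an unmarked quorum.

Each such stage loses a small fraction of $\tau$ through training. By the time no unmarked quorum is left, however, a member of $Q^\star$ has been marked. The master has then beaten a good algorithm by almost $\tau$. This surplus pays for the losses so far, and also for those incurred after $\tau$ is doubled.

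> **Algorithm 1: ReFoM (Restart, Follow, Mark)**
>
> **Input:** horizon $T\ge2$, algorithms $A_1,\dots,A_N$ for this horizon, a quorum system $\mathcal Q$, and $\delta\in(0,1/2]$.
>
> **Set:** $q=\max_{Q\in\mathcal Q}|Q|$, $\ h=\min(N,|\mathcal Q|)$, $\ \ell=\lceil\log_2T\rceil$, $\ L=\ln(2qh\ell/\delta)$, $\ p=1/(16qh)$, $\ \beta=p\sqrt{L/T}$, and $\tau=16h\sqrt{TL}/p$.
>
> Until $T$ rounds have been played:
>
> 1. *Start an epoch.* Erase all marks.
> 2. *Start a stage.* Pick $Q\in\mathcal Q$ with no marked member. Create a fresh copy of $A_i$ for each $i\in Q$. Set $Z=0$, and $G_i=0$ for $i\in Q$.
> 3. *Play a round.* Let $w$ be the distribution on $Q$ with $w_i\propto e^{\beta G_i}$. Do exactly one of the following.
>    - With probability $p$ for each $i\in Q$: train copy $i$, add $Y_t/p$ to $G_i$, and add $w_iY_t/p$ to $Z$.
>    - With probability $1-p|Q|$: consult a copy drawn from $w$.
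> 4. If $Z-G_i<\tau$ for all $i\in Q$, go to step 3. Otherwise, mark one $i\in Q$ with $Z-G_i\ge\tau$.
> 5. If some quorum has no marked member, go to step 2. Otherwise, double $\tau$ and go to step 1.

**Theorem 3.** Let $R_i$ be the largest regret of a copy of $A_i$ created by ReFoM, with $R_i=0$ if there is none. ReFoM starts at most $h\ell$ stages. Against any adversary, with probability at least $1-\delta$,

$$\operatorname{Reg}_T\ \le\ 16\,q\,h^2\,\ell\,\Big(\min_{Q\in\mathcal Q}\ \max_{i\in Q}R_i+9\sqrt{TL}\Big). \tag{6}$$

The algorithm takes no regret bound as input, and it needs no stability assumption on the $A_i$.

### 3.3 Discussion: medians and pairs

**The median is the best attainable order statistic.** With majority quorums, the min-max in (6) is the $(\lfloor N/2\rfloor+1)$-th smallest of the $R_i$. For $N=3$, Lemma 2 then gives (2).

The intersection property cannot be dropped. Suppose that $\mathcal Q$ contains two disjoint sets. Fill one with a minimax algorithm for $\alpha$-Hölder functions, and the other with a minimax algorithm for $\gamma$-Hölder functions, where $\gamma>\alpha$. A bound like (6), even with a prefactor $T^{o(1)}$, would give both minimax rates at once, which contradicts (1). In particular, no master matches the $\lfloor N/2\rfloor$-th smallest regret.

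**Two classes at a time.** Another choice of quorums shows that three or more classes never create a new obstruction.

**Corollary 2 (Pairwise principle).**

1. Fix $T\ge2$, $\delta\in(0,1/2]$, classes $\mathcal F_1,\dots,\mathcal F_M$ with $M\ge2$, and numbers $r_1,\dots,r_M\ge0$. Suppose that for each pair $\{i,j\}$, some algorithm satisfies $\mathbb P(\operatorname{Reg}_T>r_i)\le\delta$ on $\mathcal F_i$ and $\mathbb P(\operatorname{Reg}_T>r_j)\le\delta$ on $\mathcal F_j$. Then one algorithm satisfies on every $\mathcal F_i$, with probability at least $1-M^2\ell\delta$,
$$\operatorname{Reg}_T\le16M^3\ell\,\Big(r_i+9\sqrt{T\ln(2M^2\ell/\delta)}\Big).$$
2. A vector $\theta\in[1/2,1]^I$ is achievable if and only if its restriction to every set of at most two classes is achievable.

*Proof.* Use the algorithms of the pairs as base algorithms. Let $Q_i$ be the set of pairs that contain $i$. The sets $Q_i$ and $Q_j$ share the pair $\{i,j\}$, so the $Q_i$ form a quorum system with $q=M-1$ and $h\le M$.

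Consider a run in a scenario of $\mathcal F_i$. At most $(M-1)M\ell$ copies of members of $Q_i$ are created. By Lemma 2, each has regret above $r_i$ with probability at most $\delta$. A union bound and (6) give the first claim.

Taking $\delta=e^{-(\ln T)^2}$ in ReFoM, the same argument gives the second claim for finite $I$. Lemma 1 extends it to countable $I$. ∎

For example, suppose that three classes have minimax rates $1/2$, $2/3$ and $3/4$, and that any two of these rates can be achieved together. Corollary 1 with $m=1/2$ gives only $(1/2,\,3/4,\,5/6)$. Corollary 2 gives $(1/2,\,2/3,\,3/4)$.

### 3.4 About the remaining case: two classes

It remains to find the shape of the trade-off between two classes. It is governed by the following rule, proved in Appendix B.

**Proposition 2.** Let $a,x,y\in[1/2,1]$. Suppose that $a$ is achievable on $\mathcal F$, and that $(x,y)$ is achievable on $(\mathcal F,\mathcal G)$. Then $(a,y')$ is achievable on $(\mathcal F,\mathcal G)$, where

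$$y'=\max\Big\{a,\ y,\ 1-\frac{a\,(1-y)}{\min(x,y)}\Big\}. \tag{7}$$

*Proof of the first part of Theorem 1.* Take the system of all inequalities (4) with rational $\kappa$ and $c$ that hold for every achievable vector in $[1/2,1]^I$. Let $\theta\in[1/2,1]^I$ be unachievable. We must show that it violates one of them.

Suppose first that some $\theta_i$ is not achievable on $\mathcal F_i$ alone. By Lemma 1, neither is some rational $a\in(\theta_i,1)$. The inequality $(i,i,0,a)$ says that coordinate $i$ is at least $a$. It belongs to the system, and $\theta$ violates it.

Otherwise, Corollary 2 gives $i\ne j$ with $\theta_i\le\theta_j$ such that $(\theta_i,\theta_j)$ is not achievable on $(\mathcal F_i,\mathcal F_j)$. By Lemma 1, there are rationals $a>\theta_i$ and $c>\theta_j$, with $a\le c$, such that $(a,c)$ is not achievable either. The rate $a$ is achievable on $\mathcal F_i$ and the rate $1$ is trivial, so $c<1$.

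Set $\kappa=(1-c)/a\in(0,1]$. We have $\theta_j<c$ and $1-\theta_j>\kappa a>\kappa\theta_i$. By (5), $\theta$ violates $(i,j,\kappa,c)$.

It remains to check that this inequality belongs to the system. Suppose that an achievable vector violates it, and let $x$ and $y$ be its coordinates $i$ and $j$. By (5), we have $y<c$ and

$$1-\frac{a(1-y)}{\min(x,y)}<1-a\kappa=c.$$

Hence $y'\le c$ in (7). Proposition 2 then shows that $(a,c)$ is achievable, which is a contradiction. ∎

## 4 Proof of Theorem 3

Write $\sigma=\sqrt{TL}/p$. The threshold of epoch $e\ge0$ is $\tau_e=2^e\cdot16h\sigma$. Note that $L\ge\max(1,\ln q)$.

**Counting the stages.** Each completed stage marks a new index and disqualifies the quorum that it used. An epoch therefore has at most $h$ stages. Since $Z\le T/p$, epoch $e$ can be completed only if $2^e\le\sqrt T/16$. Hence at most $\ell$ epochs and $h\ell$ stages are started, and at most $qh\ell$ copies are created.

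**Passing to estimated rewards.** Consider a round $t$ in a stage with quorum $Q$ and weights $w_t$. For $i\in Q$, let $g_{t,i}$ be the mean of $f_t$ under the current action distribution of copy $i$. Let $E_{t,i}$ be the indicator that copy $i$ is trained. Define

$$\widehat g_{t,i}=\frac{E_{t,i}Y_t}{p},\qquad \widehat m_t=\sum_{i\in Q}\big(p+(1-p|Q|)\,w_{t,i}\big)\,\widehat g_{t,i}.$$

Condition on the past and on $(\nu_t,b_t)$. Then $\widehat g_{t,i}$ has mean $g_{t,i}$, and its coefficient in $\widehat m_t$ is the probability that copy $i$ chooses the action. So $\widehat m_t-f_t(X_t)$ is a martingale increment bounded by $1/p$. By Azuma's inequality, with probability at least $1-e^{-L}$,

$$\sum_{s\le t}\big(\widehat m_s-f_s(X_s)\big)\le2\sigma\qquad\text{for all }t. \tag{8}$$

For each copy $i$ of a stage, the variables

$$b_t-\widehat g_{t,i}-\frac{E_{t,i}}p\big(b_t-f_t(X_t)\big)$$

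are martingale increments bounded by $2/p$. With probability at least $1-e^{-L}$, their partial sums over the stage stay below $3\sigma$. In that case, every initial segment $P$ of the stage satisfies

$$\sum_{t\in P}b_t\ \le\ G_i+\frac{R_i}p+3\sigma, \tag{9}$$

where $G_i$ is evaluated at the end of $P$.

We have $(qh\ell+1)e^{-L}\le\delta$. So, with probability at least $1-\delta$, (8) holds and (9) holds for all copies. The rest of the proof is deterministic on this event.

**Bounding the loss in a stage.** Fix any $Q^\star\in\mathcal Q$, and let $R=\max_{i\in Q^\star}R_i$. Let $P$ be an initial segment of a stage with quorum $Q$ and threshold $\tau$.

Each difference $Z-G_i$ is below $\tau$ before the last round of $P$, and it grows by at most $1/p\le\tau$ in that round. Therefore

$$\sum_{t\in P}\widehat m_t=Z-p\sum_{i\in Q}(Z-G_i)\ \ge\ Z-2pq\tau=Z-\frac\tau{8h}.$$

Together with (9), this gives, for every $i\in Q\cap Q^\star$,

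$$D(P):=\sum_{t\in P}(b_t-\widehat m_t)-\Big(\frac Rp+3\sigma\Big)\ \le\ G_i-Z+\frac\tau{8h}. \tag{10}$$

The bound for exponential weights gives $G_i-Z\le\frac98\sigma\le\tau/(8h)$. Since $Q\cap Q^\star$ is nonempty, we always have

$$D(P)\le\frac{\tau}{4h}.$$

If $P$ is a whole stage that ends by marking some $i\in Q^\star$, then $G_i-Z\le-\tau$. Applying (10) to this $i$ gives

$$D(P)\le-\tau+\frac\tau{4h}.$$

**Summing over the epochs.** At the end of a completed epoch $e$, every quorum has a marked member, and this includes $Q^\star$. The sum of $D$ over the stages of this epoch is therefore at most $-\tau_e+\tau_e/4=-3\tau_e/4$.

Now fix a time $t$ in epoch $e$, and cut the rounds $1,\dots,t$ along the stages. Epoch $e$ contributes at most $\tau_e/4$ to the sum of $D$. If $e\ge1$, this amount equals $\tau_{e-1}/2$, and it is cancelled by epoch $e-1$. In all cases, the sum of $D$ is at most $\tau_0/4=4h\sigma$.

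**Conclusion.** There are at most $h\ell$ stages. Using (8), we get for all $t$

$$\sum_{s\le t}\big(b_s-f_s(X_s)\big)\le h\ell\Big(\frac Rp+3\sigma\Big)+4h\sigma+2\sigma\le\frac{h\ell}{p}\big(R+9\sqrt{TL}\big).$$

This holds for every $Q^\star$ on the same event, and $1/p=16qh$. This proves (6). ∎

## 5 Further considerations

**Uncountable families.** Suppose that the classes are nested along a real parameter and that the rate function is monotone, as in [10]. It is then enough to treat the rational parameters and the countably many discontinuity points.

At a fixed horizon, no structure is needed. Given any target in $[\sqrt T,T]$ for each scenario, group the scenarios by the dyadic scale of their targets. There are at most $\ell$ groups. By Corollary 2, the targets can be met up to a polylogarithmic factor as soon as they can be met on any two groups.

**Dependence on the number of classes.** We do not claim that the factor $M^3$ is optimal, but some power of $M$ is necessary. In an $M$-armed bandit, let $\mathcal F_i$ consist of the instances in which arm $i$ is optimal. Any two classes admit regret of order $\sqrt T$ up to logarithms, while their union requires order $\sqrt{MT}$ [4].

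**What is not covered.** Theorem 1 concerns classes that stay fixed as $T$ grows, while Theorem 3 and the first part of Corollary 2 do not need this. Finding the values of $\kappa$ and $c$ in a given model remains a problem about two classes. Rate vectors with coordinates on both sides of $1/2$ are not classified. Finally, in adversarial problems we use high-probability guarantees, and we do not know whether bounds on the pseudo-regret alone satisfy the pairwise principle.

# Supplementary Material

## A Omitted proofs

### A.1 Lemma 1: Limits of achievable rates

Enumerate $I$, and let $A^{(n)}$ achieve the rates $\theta_i+1/n$ on the first $n$ classes. Choose an increasing sequence $(T_n)$ with the following property: for $T\ge T_n$ and on each of these classes, $A^{(n)}_T$ has regret above $T^{\theta_i+2/n}$ with probability at most $T^{-n}$. The algorithm that uses $A^{(n)}_T$ when $T_n\le T<T_{n+1}$ achieves $\theta$. ∎

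### A.2 Proposition 1: Expected regret in stochastic problems

Since $\operatorname{Reg}_T\le T$, a bound that holds w.o.p. also holds in expectation, up to a constant. Restarting on blocks of lengths $1,2,4,\dots$ then gives an anytime algorithm.

Conversely, let $A$ have the stated expected regret. Run ReFoM with majority quorums and $\delta=e^{-(\ln T)^2}$, on $N$ base algorithms all equal to $A$. Here $N$ is the smallest odd integer above $(\ln T)^2$.

Fix a stochastic scenario on which $A$ has expected regret at most $r>0$. For each base algorithm and each of the at most $N\ell$ stages, generate in advance an independent $T$-round run of $A$, and reveal it as the corresponding copy is trained. This does not change the distribution of the game.

Call a base algorithm bad if one of its runs has regret above $16N\ell r$. These events are independent, and each has probability at most $1/16$ by Markov's inequality. A majority is therefore bad with probability at most $2^N16^{-N/2}=2^{-N}$. By (6), the regret is w.o.p. at most $r+\sqrt T$ times a power of $\log T$. ∎

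## B Proof of Proposition 2

If $x\le a$, there is nothing to prove, so assume $a<x$. Fix $\eta>0$ and set $B=T^{a+\eta}$. Throughout, $T$ is large. By Lemma 1, it suffices to achieve $(a+3\eta,\,y'+3\eta)$.

### B.1 Choosing between two advisers

At each round, two advisers propose distributions on $\mathcal X$ that depend only on the past. Let $g_{t,i}$ be the mean of $f_t$ under the proposal of adviser $i$. The player follows adviser $i$ with probability $\pi_{t,i}$. Define

$$\rho_{t,i}=\max_{s\le t}\frac1{\pi_{s,i}},\qquad k_{t,i}=\lceil\log_2\rho_{t,i}\rceil .$$

We call $k_{t,i}$ the *level* of adviser $i$.

**Lemma 3.** The probabilities can be chosen so that $2\le\rho_{t,i}\le2+\sqrt T$ and so that, w.o.p., for all $t$ and $i$,

$$\sum_{s\le t}\big(g_{s,i}-f_s(X_s)\big)\le B\big(10+4\ln(1+T)\big)-\frac B2\,\rho_{t,i}. \tag{11}$$

*Proof.* For each adviser, keep a balance $W_i$ and a record $W_i^\star$, both initially equal to $B$. Take $\pi_{t,i}\propto1/W_i$. Let $\widehat Y_{t,i}=Y_t/\pi_{t,i}$ if adviser $i$ is followed, and $\widehat Y_{t,i}=0$ otherwise. After the round, make three updates for each $i$.

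1. Add $Y_t-\widehat Y_{t,i}$ to $W_i$.
2. If $W_i<B$, raise it to $B$. The amount added is called a subsidy.
3. If $W_i>W_i^\star$, replace both numbers by their average.

Between rounds we have $B\le W_i\le W_i^\star\le B+T$, and $W_i^\star$ never decreases. Since $1/\pi_{t,i}=1+W_i/W_{3-i}$, it follows that

$$\rho_{t,i}\le1+W_i^\star/B\le2+\sqrt T.$$

Also, $\rho_{1,i}=2$.

Consider the potential $\Phi=\sum_i\ln(W_iW_i^\star/B^2)$. It starts at $0$, and between rounds it is at most $4\ln(1+T)$. The three updates affect it as follows.

- Update 1 multiplies $W_i$ by $1+u_i$, where $|u_i|\le1/(\pi_{t,i}W_i)=1/W_1+1/W_2\le2/B$. We have $u_1+u_2=0$, because $\sum_i\pi_{t,i}(Y_t-\widehat Y_{t,i})=0$. So $\Phi$ changes by $\ln(1-u_1^2)\ge-8/B^2$.
- In update 2, a subsidy $d$ increases $\Phi$ by at least $d/B$.
- Update 3 does not decrease $\Phi$, by the arithmetic-geometric mean inequality.

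Since $B^2\ge T$, the total $D$ of all subsidies is at most $B(8+4\ln(1+T))$.

Up to any time, update 3 has removed exactly $W_i^\star-B$ from $W_i$. Hence

$$\sum_{s\le t}(\widehat Y_{s,i}-Y_s)\le2B+D-W_i-W_i^\star\le2B+D-B\rho_{t,i}.$$

It remains to bound the martingale with increments $g_{s,i}-\widehat Y_{s,i}+Y_s-f_s(X_s)$. Levels are determined by the past, and on rounds of level $k$ these increments are bounded by $2^{k+1}$. By Azuma's inequality, their partial sums over level $k$ stay below $2^kB/8$, except with probability $\exp(-B^2/(512T))\le\exp(-T^{2\eta}/512)$.

There are $O(\log T)$ levels, so this holds w.o.p. for all of them. Summing over $k\le k_{t,i}$ gives at most $B\rho_{t,i}/2$, which proves (11). ∎

### B.2 Training a copy at a reduced rate

**Lemma 4.** Let $A$ achieve the rate $z\in[1/2,1]$ on a class, and let $p\in(0,1]$ satisfy $pT\ge\sqrt T/6$. Set $n=\lceil2pT\rceil$. Suppose that, between two stopping times, a fresh copy of $A_n$ is trained with conditional probability $p$ at each round; its history is frozen after $n$ trainings. Let $g_s$ be the mean of $f_s$ under its action distribution. Then, for every $\zeta>0$, w.o.p. on the class and uniformly in $p$, all initial segments $P$ of this period satisfy

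$$\sum_{s\in P\text{ trained}}\big(b_s-f_s(X_s)\big)\le T^\zeta(pT)^z,\qquad\sum_{s\in P}(b_s-g_s)\le\frac{T^\zeta(pT)^z}{p}. \tag{12}$$

*Proof.* By Chernoff's bound, there are w.o.p. at most $n$ trainings. Since $n\ge\sqrt T/3$, Lemma 2 shows that the first sum is w.o.p. at most $n^{z+\zeta/2}\le T^\zeta(pT)^z/2$.

The second sum, minus $1/p$ times the first, is a martingale. Its increments are bounded by $2/p$ and have conditional variance at most $1/p$. By Freedman's inequality, it stays w.o.p. below $T^\zeta\sqrt{T/p}/2$. Since $z\ge1/2$, this is at most $T^\zeta(pT)^z/(2p)$. ∎

We can now define the *adviser built from $A$*. Whenever its level takes a new value $k$, it creates a fresh copy as in Lemma 4, with $p=2^{-k}$, and proposes that copy's action distribution. When the adviser is followed, the copy is trained with probability $2^{-k}/\pi_{t,i}\le1$, and consulted otherwise. The copy is thus trained with probability exactly $2^{-k}$. Since $2^k\le6\sqrt T$, Lemma 4 applies.

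Consider a class on which $A$ achieves the rate $z$. Summing (12) over the levels, with $\zeta=\eta/2$, gives w.o.p.

$$\sum_{s\le t}(b_s-g_{s,i})\le\tfrac12\,T^{z+\eta}\rho_{t,i}^{1-z}\qquad\text{for all }t.$$

The quantity $T^z\rho^{1-z}-T^a\rho$ is positive only when $\rho<T^{1-a/z}$, so it never exceeds $T^{1-a(1-z)/z}$. Adding (11), we obtain w.o.p., whatever the other adviser does,

$$\operatorname{Reg}_T\le T^{\max\{a,\ 1-a(1-z)/z\}+2\eta}. \tag{13}$$

### B.3 Conclusion

Let $A$ achieve $a$ on $\mathcal F$, and let $A'$ achieve $(x,y)$ on $(\mathcal F,\mathcal G)$.

**The case $y\le x$.** Use the advisers built from $A$ and from $A'$. Apply (13) with $z=a$ on $\mathcal F$, and with $z=y$ on $\mathcal G$. This gives the claim.

**The case $x<y$.** Set $p=T^{a/x-1}$, and create a single copy of $A'_{\lceil2pT\rceil}$. Independently at each round, with probability $p$, declare the round *forced* and train this copy. On the other rounds, called *ordinary*, run the rule of Lemma 3. Its first adviser is built from $A$, and its second adviser only consults the copy of $A'$. As in Lemma 2, the ordinary rounds form a run in the same scenario. All the bounds below hold w.o.p., for all times at once.

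On $\mathcal F$, the forced rounds cost at most $T^\eta(pT)^x=T^{a+\eta}$, by (12). The ordinary rounds cost at most $T^{a+2\eta}$, by (13).

On $\mathcal G$, note that $(pT)^y/p=T^{1-a(1-y)/x}\le T^{y'}$. By (12), the forced rounds cost at most $T^{y'+\eta}$, and $\sum_{s\le t}(b_s-g_{s,2})\le T^{y'+\eta}$. By Azuma's inequality, the same sum restricted to the ordinary rounds is at most $(1-p)T^{y'+\eta}+T^{1/2+\eta}$. Adding (11) for the second adviser, and using $y'\ge a$, bounds the total regret by $T^{y'+3\eta}$. ∎

## C The converse constructions

### C.1 A common frame

We use countably many named arms, each represented by its own subinterval of $[0,1]$. Rewards are Bernoulli, and every mean that we do not specify equals $1/4$. Each class contains the constant function $1/4$, on which the regret is zero.

The other mean-payoff functions come in blocks indexed by $n\ge7$. In block $n$ we write $\varepsilon=2^{-n}$. Every function of this block has two properties: the label arm $e_n$ has mean $3/8$, and the default arm $d_1$ is $\varepsilon$-optimal.

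For the upper bounds, set $\Lambda=\lceil(\ln T)^2\rceil$. The player first pulls each $e_m$ with $m\le\log_2T$ exactly $\Lambda$ times. This costs $O(\log^3T)$. By Hoeffding's inequality, w.o.p. she either finds $n$ or learns that $n>\log_2T$. In the second case she plays $d_1$ until the end, at a further cost of at most $\varepsilon T\le1$. We may therefore assume that $n\le\log_2T$ and that $n$ is known. All procedures below stop when the horizon is reached.

For the lower bounds, let $N_x$ be the number of pulls of arm $x$. All means lie in $[1/4,3/4]$, so the chain rule for the Kullback–Leibler divergence gives

$$\operatorname{KL}(\mathbb P_f,\mathbb P_g)\le\frac{16}3\sum_x\mathbb E_f[N_x]\,\big(f(x)-g(x)\big)^2. \tag{14}$$

### C.2 Second part of Theorem 1

If the system is empty, no block is needed. Otherwise, assign an inequality to each block so that every inequality of the system is used infinitely often.

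Let block $n$ carry $(i,j,\kappa,c)$. Set $u=\varepsilon^{1/(2\kappa)}$ and $v=\varepsilon^{1/(2-2c)}$, with $u=0$ if $\kappa=0$ and $v=0$ if $c=1$. Then $u\le1/8$ and $v\le\varepsilon$. The block uses probe arms $\varphi_m$ and $\psi_m$ for $m\le n^2$, and one arm for each word $\omega\in\{0,1\}^{n^2}$. It contains the following functions.

- The function $f_0$ has mean $1/2$ at $d_1$ and at every $\psi_m$. We put it in both $\mathcal F_i$ and $\mathcal F_j$.
- For each word $\omega$, the function $f_\omega$ agrees with $f_0$, except that
$$f_\omega(\varphi_m)=\tfrac14+u\,\omega_m,\qquad f_\omega(\psi_m)=\tfrac12-v\,\omega_m,\qquad f_\omega(\omega)=\tfrac12+\varepsilon .$$
We put it in $\mathcal F_j$.

The name of the best arm can be read in two ways. Reading it on the $\varphi_m$ costs regret under $f_0$, which produces the slope $\kappa$. Reading it on the $\psi_m$ is free under $f_0$ but takes time, which produces the cap $c$. Below, $\theta\in[1/2,1]^I$ and $\mu=\min(\theta_i,\theta_j)$.

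**The inequalities are necessary.** Suppose that an algorithm achieves $\theta$ and that $\theta$ violates $(i,j,\kappa,c)$. By (5), we can choose $\lambda$ with

$$\max(\kappa\mu,\,1-c)<\lambda<1-\theta_j.$$

Let $n\to\infty$ along the blocks that carry this inequality, and take $T=\lfloor\varepsilon^{-1/\lambda}\rfloor$.

Under $f_0$, the expected regret is at most $T^{\mu+o(1)}$, and each pull of a $\varphi_m$ costs $1/4$. Moreover, some word $\omega$ has $\mathbb E_{f_0}[N_\omega]\le T2^{-n^2}$, which tends to $0$. By (14) and the choice of $\lambda$,

$$\operatorname{KL}(\mathbb P_{f_0},\mathbb P_{f_\omega})\le\frac{16}3\Big(T^{\mu+o(1)}u^2+Tv^2+T2^{-n^2}\Big)\longrightarrow0 .$$

Under $f_0$, arm $\omega$ is never pulled, with probability tending to one. By Pinsker's inequality, the same holds under $f_\omega$. On this event the regret under $f_\omega$ is at least $\varepsilon T\ge T^{1-\lambda}/2$. Since $1-\lambda>\theta_j$, this is a contradiction.

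**The inequalities are sufficient.** Let $\theta$ solve the system. If $\varepsilon T\le T^{\theta_j}$, the player pulls $d_1$ until the end. This costs nothing under $f_0$, and at most $T^{\theta_j}$ under $f_\omega$.

Otherwise, we have $1/\varepsilon<T^{1-\theta_j}$, and in particular $\theta_j<1$. By (5), one of two cases holds.

- If $\theta_j\ge c$, she pulls each $\psi_m$ exactly $\lceil\Lambda/v^2\rceil$ times. This costs nothing under $f_0$. Under $f_\omega$ it costs at most
$$4n^2\Lambda\,\varepsilon/v^2=4n^2\Lambda\,\varepsilon^{-c/(1-c)}\le4n^2\Lambda\,T^{\theta_j}.$$
- If $1-\theta_j\le\kappa\mu$, then $\kappa>0$, and she pulls each $\varphi_m$ exactly $\lceil\Lambda/u^2\rceil$ times. This costs at most
$$2n^2\Lambda\,\varepsilon^{-1/\kappa}\le2n^2\Lambda\,T^{\mu}.$$

She then reads a word $\widehat\omega$ from the empirical means. Under $f_\omega$, Hoeffding's inequality gives $\widehat\omega=\omega$ w.o.p. So, under every function of the block, one of $d_1$ and $\widehat\omega$ is w.o.p. optimal.

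She finishes by running Exp3.P [4] on these two arms, with failure probability $e^{-\Lambda}$. This costs $O(\sqrt{T\Lambda})$ w.o.p. Since $\mu\ge1/2$, the rates $\theta$ are achieved. ∎

### C.3 Theorem 2

Let $\theta\in[0,1/2]^I\setminus U$. Since $U$ is closed, there is a finite set of coordinates such that every vector close to $\theta$ on these coordinates lies outside $U$. Among them, let $i_1,\dots,i_k$ be those where $\theta$ is below $1/2$.

For rationals $a_r\in(\theta_{i_r},1/2]$ close to $\theta_{i_r}$, the vector equal to $a_r$ at each $i_r$ and to $1/2$ elsewhere lies outside $U$. Since $U$ is nonempty and increasing, it follows that $k\ge1$ and that the box

$$\big\{\theta':\ \theta'_{i_r}<a_r\ \text{ for }r=1,\dots,k\big\}$$

does not meet $U$. The complement of $U$ is therefore a countable union of such boxes. Repeating an index if needed, we may assume that $k\ge2$.

Assign each box to infinitely many blocks $n\ge k$, and leave the unassigned blocks empty. In such a block, set $\Delta_r=\varepsilon^{2(1-a_r)}\le\varepsilon$. For each $r\le k$, put in $\mathcal F_{i_r}$ the function $g_r$ defined on arms $d_1,\dots,d_k$ by

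$$g_r(d_s)=\tfrac12+3r\varepsilon-\Delta_r\mathbf 1\{s=r\}.$$

**Points outside $U$ are not achievable.** Let $\theta$ lie in a box. Choose $\lambda\in(0,2)$ such that $1-2(1-a_r)/\lambda>\theta_{i_r}$ for all $r$. Let $n\to\infty$ along the blocks of this box, and take $T=\lfloor\varepsilon^{-\lambda}\rfloor$.

Let $g_0$ have the same label as the block, and mean $1/2$ at $d_1,\dots,d_k$. By (14),

$$\operatorname{KL}(\mathbb P_{g_0},\mathbb P_{g_r})\le48k^2T\varepsilon^2\longrightarrow0 .$$

Let $M_r$ count the rounds played outside $\{d_s:s\le k,\ s\ne r\}$. Since $\sum_rM_r\ge T$, some $r$ satisfies $\mathbb P_{g_0}(M_r\ge T/k)\ge1/k$. By Pinsker's inequality, the regret under $g_r$ is at least $\Delta_rT/k$ with probability at least $1/k-o(1)$. This regret has order $T^{1-2(1-a_r)/\lambda}$, so $\theta$ is not achieved.

**Points of $U$ are achievable.** Let $\theta\in U$. For the box of the current block, there is an $s$ with $\theta_{i_s}\ge a_s$. The player pulls $d_s$ exactly $\lceil\Lambda/\varepsilon^2\rceil$ times. The values $g_r(d_s)$ for different $r$ are at least $2\varepsilon$ apart, so she identifies $r$ w.o.p. She then plays an optimal arm until the end.

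These pulls cost nothing if $r\ne s$. If $r=s$, they cost at most

$$\Delta_s\min\big(T,\,2\Lambda\varepsilon^{-2}\big)\le2\Lambda\,T^{a_s}\le2\Lambda\,T^{\theta_{i_s}}.$$

Hence $\theta$ is achieved. ∎
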